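# The algebraic degree of eigenvalue bounds of symmetric interval matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hladík, Daney and Tsigaridas showed that every boundary point of the eigenvalue set of a symmetric interval matrix is an eigenvalue of a vertex matrix of a principal submatrix. For rational data of order $n$, such a point has algebraic degree at most $n$. We determine what becomes of this bound when the ranges of the individual eigenvalues overlap. If at most $m$ ranges share a point, where $2\le m\le n$, then the largest possible degree of an endpoint of a range is $2^{\Theta(mn)}$. The lower bound holds for the minimum of the largest eigenvalue, and it is exponential even when only one pair of ranges overlaps. We also show that two uncertain entries, but not one, suffice to obtain every real algebraic number as an endpoint. Finally, a $4\times4$ example shows that submatrix vertex enumeration can return pairwise disjoint intervals that are not exact.

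**Keywords:** interval matrix, symmetric matrix, eigenvalue bounds, algebraic degree, semidefinite programming.

## 1 Introduction

When the entries of a symmetric matrix are known only up to intervals, each of its ordered eigenvalues sweeps out an interval as well. One would like to obtain the endpoints of these eigenvalue sets by solving finitely many ordinary eigenvalue problems. This paper asks how large those problems have to be.

The early answers use matrices of the original order. Deif [4] found all the endpoints under an assumption on the signs of the eigenvectors, and Hertz [6] found the two outermost ones in general. Hladík, Daney & Tsigaridas [9] added principal submatrices and obtained every boundary point of the union of the eigenvalue sets. Their algorithm, submatrix vertex enumeration, is therefore exact when the sets are disjoint. They asked whether their characterization also covers endpoints hidden by an overlap, and whether a gap between two computed intervals certifies exactness. Hladík later studied the hardness of approximation [7] and the tridiagonal case [8].

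A related line of work concerns semidefinite programming, of which minimizing the largest eigenvalue is an instance. Nie, Ranestad & Sturmfels [14] studied its algebraic degree for generic data. Fawzi & Safey El Din [5] showed that this degree is at most $2^{n^2}$ and can reach $2^{n^2/20}$. Lower bounds for generic pencils do not transfer to interval matrices, where each parameter occupies one symmetric pair of entries. Such pencils appear in matrix completion, where cycle patterns were treated by Barrett, Johnson & Tarazaga [1], and the corresponding degree was determined by Laurent, Mascarin & Telen [12].

We prove that, for rational data, the worst-case degree of an endpoint is governed by the number $m$ of eigenvalue sets that may share a point. It is at most $n$ for $m=1$ by [9], and we show that it is $2^{\Theta(mn)}$ for $2\le m\le n$. Thus a single overlap rules out every characterization by eigenvalues of rational matrices of subexponential order, however many matrices it inspects. At $m=n$, interval matrices match generic semidefinite programs up to the constant in the exponent. We also show that two uncertain entries already produce all real algebraic numbers, and we answer both questions of [9] in the negative with one explicit matrix.

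Section 2 fixes the notation and collects the tools. Section 3 proves the degree bounds. Section 4 deals with few uncertain entries, Section 5 with the inner approximation algorithm, and Section 6 concludes.

## 2 Definitions and theoretical background

Let $\underline A\le\overline A$ be symmetric $n\times n$ matrices, with midpoint $A_c$ and radius $A_\Delta$. The corresponding *symmetric interval matrix* is
$$\mathbf A^S:=\{A=A^T;\ \underline A\le A\le\overline A\}.$$
It is *rational* if $\underline A$ and $\overline A$ are. An entry is *uncertain* if $\underline a_{ij}<\overline a_{ij}$, and the positions $(i,j)$ and $(j,i)$ count as one entry.

With eigenvalues in non-increasing order, the *eigenvalue sets* are the compact intervals
$$\boldsymbol\lambda_i=[\underline\lambda_i,\overline\lambda_i]:=\{\lambda_i(A);\ A\in\mathbf A^S\},\qquad i=1,\dots,n.$$
Their union is denoted by $\Lambda$, and the numbers $\underline\lambda_i,\overline\lambda_i$ are the *endpoints*. The *depth* of $\mathbf A^S$ is the largest number of indices $i$ whose sets $\boldsymbol\lambda_i$ have a common point. Replacing $\mathbf A^S$ by $-\mathbf A^S$ interchanges lower and upper endpoints.

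We also use the following symbols.

| Symbol | Meaning |
|---|---|
| $\deg\alpha$ | the degree of an algebraic number over $\mathbb Q$ |
| $\langle A,B\rangle$ | $\operatorname{tr}(AB)$, for symmetric $A,B$ |
| $A\preceq B$ | $B-A$ is positive semidefinite |
| $A\oplus B$ | the block diagonal matrix with blocks $A,B$ |

An *upper*, respectively *lower*, *vertex submatrix* is a matrix
$$\widetilde A_c+\operatorname{diag}(z)\widetilde A_\Delta\operatorname{diag}(z),\quad\text{respectively}\quad \widetilde A_c-\operatorname{diag}(z)\widetilde A_\Delta\operatorname{diag}(z),$$
where $\widetilde{\mathbf A}^S$ is a principal submatrix of $\mathbf A^S$ and $z$ has entries $\pm1$.

**Theorem 1** ([9, Theorem 1]). *An upper (lower) endpoint lying on the boundary of $\Lambda$ is an eigenvalue of an upper (lower) vertex submatrix.*

For rational data of depth one, every endpoint therefore has degree at most $n$. It is also *totally real*, that is, all its conjugates are real.

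We need the quadratic case of a bound by Jeronimo, Perrucci & Tsigaridas.

**Theorem 2** ([10, Theorem 1]). *Let $T\subseteq\mathbb R^N$, $N\ge2$, be defined by equations and non-strict inequalities of degree at most two with rational coefficients. The minimum of a rational linear function on a compact connected component of $T$ is algebraic of degree at most $2^{2N-1}$.*

Our last tool is a consequence of Hilbert's irreducibility theorem [11, Chapter 9]. That theorem says that an irreducible polynomial in $\mathbb Q(t)[y]$ stays irreducible for infinitely many positive integer values of $t$.

**Lemma 1.** *Let $f:(0,t_0)\to\mathbb R$ be semialgebraic over $\mathbb Q$, and let $f(t)\to\gamma\in\mathbb R$ as $t\to0^+$. Then $\deg f(t)\ge\deg\gamma$ for some arbitrarily small rational $t>0$.*

*Proof.* The graph of $f$ has empty interior, so it is covered by the zero sets of finitely many irreducible polynomials $P\in\mathbb Q[t,y]$. The sets $\{t;\ P(t,f(t))=0\}$ are semialgebraic, so one of them contains an interval $(0,t_1)$.

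The corresponding $P$ has degree $d\ge1$ in $y$ and is not divisible by $t$. Hence $P(0,y)$ is a nonzero polynomial vanishing at $\gamma$, and $\deg\gamma\le d$. By Hilbert's theorem applied to $P(1/t,y)$, the polynomial $P(1/N,y)$ is irreducible of degree $d$ for arbitrarily large integers $N$. For these, $\deg f(1/N)=d$. ∎

## 3 Main theorem

**Theorem 3.**

1. *Every endpoint of a rational symmetric interval matrix of order $n$ and depth at most $m$ has degree at most $2^{4mn+1}$.*
2. *Let $k,g\ge1$ be integers and $n\ge6k(g+1)-2$. There is a rational symmetric interval matrix of order $n$ such that*
$$\deg\underline\lambda_1\ge2^{gk^2},$$
*and each $\boldsymbol\lambda_i$ with $i\ge3k$ is disjoint from all the other eigenvalue sets.*
3. *For $n\ge12$ and $2\le m\le n$, there is a rational symmetric interval matrix of order $n$ and depth at most $m$ with $\deg\underline\lambda_1\ge2^{mn/576}$.*

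We prove the upper bound first. For the lower bound, we turn rigid systems of vectors into interval matrices, and then construct a rigid system of high degree.

### 3.1 The upper bound

*Proof of Theorem 3(1).* It suffices to treat $\lambda^*=\overline\lambda_p$. Among the matrices $A^*\in\mathbf A^S$ with $\lambda_p(A^*)=\lambda^*$, choose one for which the multiplicity $r$ of $\lambda^*$ is largest. Then $r\le m$. Let the columns of $V^*\in\mathbb R^{n\times r}$ be an orthonormal basis of the eigenspace.

Continuity of eigenvalues gives the following fact.

$(\ast)$ Suppose that $\lambda_p(A)=\lambda^*$ has multiplicity exactly $r$. If $(A',\lambda')$ is close enough to $(A,\lambda^*)$ and $\lambda'$ is an eigenvalue of the symmetric matrix $A'$ of multiplicity at least $r$, then $\lambda'=\lambda_p(A')$.

Indeed, only $r$ eigenvalues of $A'$ lie near $\lambda^*$, and $\lambda_p(A')$ is one of them.

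Consider the polytope $\mathcal P=\{A\in\mathbf A^S;\ AV^*=\lambda^*V^*\}$. Its subset on which $\lambda_p(A)=\lambda^*$ is nonempty and closed. On this subset the multiplicity is exactly $r$, by maximality, so the subset is also open in $\mathcal P$ by $(\ast)$. It is therefore all of $\mathcal P$, and we may take $A^*$ to be a vertex of $\mathcal P$.

The polytope is cut out of a box by $nr$ linear equations. Hence at most $nr$ entries of $A^*$ lie strictly inside their intervals. Treat these as variables, and fix the other entries at their values in $A^*$, which are rational. Let $T$ be the set of triples $(A,V,\lambda)$ satisfying
$$AV=\lambda V,\qquad V^TV=I_r,\qquad A\in\mathbf A^S,$$
with $(A,\lambda)$ in a small rational box around $(A^*,\lambda^*)$. This set is compact and involves at most $2nr+1$ variables. By $(\ast)$, the maximum of $\lambda$ on $T$ is $\lambda^*$. Theorem 2, applied to $-\lambda$ on the component of $(A^*,V^*,\lambda^*)$, gives $\deg\lambda^*\le2^{4nr+1}$. ∎

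### 3.2 From rigid systems to interval matrices

Let $\mathcal L\subseteq\mathbb R^n$ be a subspace with a rational basis, and let $F$ be a symmetric set of off-diagonal positions. Let $V\in\mathbb R^{n\times r}$ have rank $r$ and columns in $\mathcal L$, and suppose that $VV^T$ vanishes on $F$. Thus $\mathcal L$ prescribes linear relations among the rows of $V$, and $F$ prescribes orthogonal pairs of rows.

We call $V$ *rigid* for $(\mathcal L,F)$ if the following holds: whenever $W\in\mathbb R^{n\times r}$ has columns in $\mathcal L$ and $VW^T+WV^T$ vanishes on $F$, the matrix $VW^T+WV^T$ is a scalar multiple of $VV^T$.

The duality between orthogonality patterns and minimization of the largest eigenvalue goes back to Lovász [13]. The first step below is the usual normal cone computation for a vertex of a spectrahedron; cf. [3].

**Lemma 2.** *Let $V\in\mathbb R^{n\times r}$ be rigid, with algebraic entries. Let $K$ be the field generated by the entries of $Y:=VV^T/\operatorname{tr}(VV^T)$. Then there is a rational symmetric interval matrix of order $n$ such that $\deg\underline\lambda_1\ge[K:\mathbb Q]$, and each $\boldsymbol\lambda_i$ with $i>r$ is disjoint from all the other eigenvalue sets.*

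*Proof.* Let $U\in\mathbb R^{n\times\ell}$ have orthonormal columns spanning $\mathcal L$, the first $r$ of which span the column space of $V$. Then $V=U\widehat V$, where $\widehat V$ consists of a nonsingular $r\times r$ block above a zero block. Consider the linear map
$$\Phi(\gamma,S,X)=\gamma I_\ell-(0_r\oplus S)-U^TXU,$$
where $\gamma\in\mathbb R$, $S$ is symmetric of order $\ell-r$, and $X$ is symmetric and zero outside $F$.

We claim that $\Phi$ maps onto the symmetric matrices of order $\ell$. Let a symmetric $Z$ be orthogonal to its image. The lower right block of $Z$ vanishes, so $Z=\widehat V\widehat W^T+\widehat W\widehat V^T$ for some $\widehat W$. Put $W=U\widehat W$. The matrix $UZU^T=VW^T+WV^T$ vanishes on $F$, so it is a multiple of $Y$ by rigidity. Its trace is zero, whence $Z=0$.

Thus $\Phi$ is an open map. Consequently, there is a nonempty open set of symmetric $n\times n$ matrices $C$, each of which satisfies
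$$U^T(C+X^*)U=\gamma I_\ell-(0_r\oplus S)\tag{1}$$
for some $\gamma$, some $X^*$ that is zero outside $F$, and some positive definite $S$ with simple eigenvalues. The inner product of (1) with $U^TYU$ gives $\gamma=\langle C,Y\rangle$.

The images $\sigma Y$ under the embeddings $\sigma:K\to\mathbb C$ are distinct. Avoiding finitely many proper subspaces, we choose a rational $C$ in our open set for which the numbers $\langle C,\sigma Y\rangle$ are distinct. Then $\deg\gamma=[K:\mathbb Q]$.

Write $G(X)=U^T(C+X)U$. Let $\mathbf X^S$ be a rational symmetric interval matrix that contains $X^*$ and is zero outside $F$. By (1), we can take it so narrow that the range of each $\lambda_i(G(X))$ with $i>r$ is disjoint from the ranges of the other eigenvalues. Since $U^TYU$ is positive semidefinite with trace one,
$$\lambda_1(G(X))\ge\langle C+X,Y\rangle=\gamma\qquad(X\in\mathbf X^S),\tag{2}$$
with equality at $X^*$.

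It remains to remove the compression to $\mathcal L$. Take an orthogonal rational basis $q_1,\dots,q_{n-\ell}$ of $\mathcal L^\perp$, and set
$$Q=\sum_j j\,\frac{q_jq_j^T}{q_j^Tq_j},\qquad \mathbf A_t^S=C+\mathbf X^S-\frac1tQ\quad(t>0).$$
Let $\beta$ bound the spectral norm of $C+X$ on $\mathbf X^S$. With respect to $\mathcal L\oplus\mathcal L^\perp$, for every $\varepsilon>0$ we have
$$C+X-Q/t\ \preceq\ \big(G(X)+\varepsilon I\big)\oplus\big(\beta+\beta^2/\varepsilon-1/t\big)I.$$
Together with interlacing, this shows that as $t\to0^+$ the $\ell$ largest eigenvalues of $C+X-Q/t$ converge to those of $G(X)$, uniformly in $X$. By Weyl's inequality, the others are within $\beta$ of $-1/t,\dots,-(n-\ell)/t$.

Hence $\mathbf A_t^S$ has the required disjointness for all small $t$. By (2), $\underline\lambda_1(\mathbf A_t^S)\to\gamma$. This endpoint is a semialgebraic function of $t$ over $\mathbb Q$, so Lemma 1 provides a suitable rational $t$. ∎

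### 3.3 A rigid system of high degree

We shall encode $k^2$ independent quadratic equations using only $6k$ vectors. The weights below adapt Strassen's degeneration of matrix multiplication to independent scalar products [16].

*Proof of Theorem 3(2).* **The equations.** Index $k\times k$ matrices by $0,\dots,k-1$. For a parameter $s$, define the bilinear product
$$(x*y)_{il}=\sum_{\nu\in\mathbb Z}s^{\nu^2}x_{i,l+\nu}\,y_{i+\nu,l},$$
where entries with an index out of range are zero. At $s=0$ this is the entrywise product.

Let $E$ be the all-ones matrix. Fill $g$ matrices of size $k\times k$ with $gk^2$ distinct primes. For each of these matrices $\pi$, consider the following system, with its own unknowns $x,y$:
$$x*y=\pi,\qquad (x+E)*(y-E)=\pi-E.\tag{3}$$
At $s=0$ it has the solution $x_{il}=y_{il}=\sqrt{\pi_{il}}$. The Jacobian there splits into $2\times2$ blocks, with determinants
$$y_{il}(x_{il}+1)-x_{il}(y_{il}-1)=2\sqrt{\pi_{il}}\ne0.$$
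By the implicit function theorem, for small $s$ the system has a unique solution in a fixed small rational box, and its Jacobian is nonsingular. This solution is continuous in $s$ and semialgebraic over $\mathbb Q$.

As $s\to0$, the sum of all entries of the $g$ matrices $x$ tends to a sum of square roots of $gk^2$ distinct primes. These roots generate a field of degree $2^{gk^2}$ [2]. They are linearly independent over $\mathbb Q$, so their sum has $2^{gk^2}$ distinct conjugates. By Lemma 1, we can fix a small rational $s>0$ for which the entries of the matrices $x$ generate a field of degree at least $2^{gk^2}$. For this $s$, all entries of the solutions are algebraic.

**The vectors.** Put $r=3k-1$. Denote the standard basis $u_1,\dots,u_r$ of $\mathbb R^r$ also by $e_0,\dots,e_{2k-2},f_0,\dots,f_{k-1}$. For $0\le i,l<k$, define the rational linear maps
$$a_i(x)=\sum_{h=0}^{k-1}s^{h^2}x_{ih}e_{i+h},\qquad b_l(y)=\sum_{h=0}^{k-1}s^{-2hl}y_{hl}e_{h+l},\qquad c_i(z)=\sum_{h=0}^{k-1}s^{h^2-2ih}z_{ih}f_h.$$
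In $a_i(x)^Tb_l(y)$, the coordinate $e_{i+l+\nu}$ carries the exponent
$$(l+\nu)^2-2(i+\nu)l=l^2-2il+\nu^2.$$
Therefore, for all $x,y,z$,
$$\big(a_i(x)+c_i(z)\big)^T\big(b_l(y)-f_l\big)=s^{l^2-2il}\,(x*y-z)_{il}.\tag{4}$$

We now list the rows of $V$. The *primary* rows are $u_1,\dots,u_r$, followed by the vectors $a_i(x)$ and $b_l(y)$ for each of the $g$ solutions. The *secondary* rows are
$$u_1+\dots+u_r,\qquad u_h-u_{h+1}\quad(1\le h<r),$$
and, for each solution,
$$\begin{aligned}
p_i&=a_i(x)+c_i(\pi),& q_l&=b_l(y)-f_l,\\
p_i'&=a_i(x)+a_i(E)+c_i(\pi-E),& q_l'&=b_l(y)-b_l(E)-f_l.
\end{aligned}$$
There are $2r+6kg=6k(g+1)-2$ rows in all.

In these formulas, expand every term other than $a_i(x)$ and $b_l(y)$ in the basis $u_1,\dots,u_r$. This expresses the secondary rows through the primary ones by a rational matrix $R$. Let $\mathcal L$ be the column space of $\binom IR$. It contains the columns of $V$.

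Let $F$ consist of the following pairs of rows:

- (a) any two distinct $u_h$, and $u_1+\dots+u_r$ with each $u_h-u_{h+1}$;
- (b) each $a_i(x)$ with every basis vector other than $e_i,\dots,e_{i+k-1}$, and each $b_l(y)$ with every basis vector other than $e_l,\dots,e_{l+k-1}$;
- (c) the pairs $p_i,q_l$ and the pairs $p_i',q_l'$ that belong to the same solution.

All these pairs are orthogonal. For (c), this follows from (3) and (4).

**Rigidity.** Let $W$ have columns in $\mathcal L$, and let $VW^T+WV^T$ vanish on $F$. Let $M$ consist of the first $r$ rows of $W$. The pairs (a) show that $M+M^T$ is diagonal with equal diagonal entries, say $M+M^T=\kappa I$. The matrix $W'=W-VM$ has columns in $\mathcal L$, its first $r$ rows are zero, and
$$VW'^T+W'V^T=VW^T+WV^T-\kappa VV^T$$
vanishes on $F$. It suffices to prove that $W'=0$.

Consider one solution $(x,y)$. By (b), the rows of $W'$ in the positions of $a_i(x)$ and $b_l(y)$ equal $a_i(\xi)$ and $b_l(\eta)$ for some $k\times k$ matrices $\xi,\eta$. By the definition of $\mathcal L$, the rows in the positions of $p_i,p_i'$ also equal $a_i(\xi)$, and those in the positions of $q_l,q_l'$ equal $b_l(\eta)$. The pairs (c) now give
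$$\xi*y+x*\eta=0,\qquad \xi*(y-E)+(x+E)*\eta=0.$$
The Jacobian of (3) is nonsingular, so $\xi=\eta=0$. All primary rows of $W'$ vanish, and hence $W'=0$.

**The degree.** Since $V$ starts with $I_r$, every entry of $V$ is a quotient of two entries of $Y$. Thus $[K:\mathbb Q]\ge2^{gk^2}$, and Lemma 2 proves the claim for $n=6k(g+1)-2$. For larger $n$, take the direct sum with a diagonal matrix whose entries are distinct, sufficiently negative rationals. ∎

*Proof of Theorem 3(3).* Put
$$k=\min\{\lfloor(m+1)/3\rfloor,\lfloor n/12\rfloor\},\qquad g=\lfloor n/(12k)\rfloor.$$
Then $k,g\ge1$, $3k-1\le m$, and $6k(g+1)\le12kg\le n$. Moreover, $k\ge m/24$ and $g\ge n/(24k)$. Part (2) gives depth at most $m$ and degree at least $2^{gk^2}\ge2^{mn/576}$. ∎

An eigenvalue of a rational matrix has degree at most the order of that matrix. Taking $k=1$, we obtain the following limit on extensions of Theorem 1.

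**Corollary 1.** *For every $n\ge10$, there is a rational symmetric interval matrix of order $n$ whose eigenvalue sets are pairwise disjoint except possibly for the pair $\boldsymbol\lambda_1,\boldsymbol\lambda_2$, and for which $\underline\lambda_1$ is not an eigenvalue of any rational matrix of order less than $2^{\lfloor(n-4)/6\rfloor}$.*

## 4 Few uncertain entries

### 4.1 Two entries

Theorem 3 leaves open the possibility of using very large rational *symmetric* matrices. Their eigenvalues are totally real, so the next result excludes this too: take, for instance, $\alpha=\sqrt[3]2$. The proof uses Schur complements on weighted trees, as in Salez's realization of totally real algebraic integers [15]. Here $\alpha$ arises where eigenvalues of two trees cross.

**Theorem 4.** *Every real algebraic number $\alpha$ of degree $d$ equals $\underline\lambda_1$ for a rational symmetric interval matrix of order $16d+4$ and depth at most two, with exactly two uncertain entries.*

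*Proof.* **Two rational functions.** Fix distinct rationals $\theta_1,\dots,\theta_d<\alpha$. Call a function *admissible* if it has the form
$$\varphi(\lambda)=\lambda-\rho-\sum_{j=1}^d\frac{c_j}{\lambda-\theta_j},\qquad\rho\in\mathbb Q,\quad c_j\in\mathbb Q_{>0}.$$
We first find admissible $\varphi,\psi$ such that
$$a:=\varphi(\alpha)\in[1,2],\qquad\psi(\alpha)=(3-a)^2/a.\tag{5}$$

Let $\alpha_1,\dots,\alpha_d$ be the conjugates of $\alpha$. The Cauchy matrix $\big(1/(\alpha_i-\theta_j)\big)$ is nonsingular. Hence the numbers $1/(\alpha-\theta_j)$ form a basis of $\mathbb Q(\alpha)$. Moreover, the coordinates of any element are bounded by a fixed constant times the largest modulus of its conjugates.

Take all $c_j$ equal to a positive integer $N$. The condition $a\in[1,2]$ confines $\rho$ to an interval of length one. For each $i$, the condition $|\varphi(\alpha_i)|\ge1/(4d)$ removes an interval of length at most $1/(2d)$. So some rational $\rho$ satisfies all these conditions.

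All conjugates of $9/a$ now have modulus at most $36d$. Therefore
$$\frac9a=\sum_j\frac{\eta_j}{\alpha-\theta_j},$$
with rational $\eta_j$ bounded independently of $N$. For large $N$, the function
$$\psi(\lambda)=\varphi(\lambda)-6+\sum_j\frac{\eta_j}{\lambda-\theta_j}$$
is admissible, and $\psi(\alpha)=a-6+9/a$. This proves (5).

**Two trees.** To an admissible function associate a weighted star. Its centre has diagonal entry $\rho$, and its $j$th leaf has diagonal entry $\theta_j$ and edge weight $\sqrt{c_j}$. Let $T(\varphi,\psi,w)$ be the symmetric matrix obtained by joining the centres of the two stars by an edge of weight $w$. For $\lambda\notin\{\theta_j\}$, eliminating the leaves from $\lambda I-T$ gives the Schur complement
$$\begin{pmatrix}\varphi(\lambda)&-w\\-w&\psi(\lambda)\end{pmatrix}.\tag{6}$$
Since $\alpha>\theta_j$ and $\varphi(\alpha),\psi(\alpha)>0$, the difference $\lambda_1(T)-\alpha$ has the sign of $w^2-\varphi(\alpha)\psi(\alpha)$.

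For $w\ne0$, all eigenvalues of $T$ are simple. Indeed, (6) has nullity at most one. Also, no $\theta_j$ is an eigenvalue: an eigenvector would have to vanish at both centres, then at the leaves with diagonal entry other than $\theta_j$, and finally at the two remaining leaves.

Put $T_1(w)=T(\varphi,\varphi,w)$ and $T_2(w)=T(\varphi,\psi,3-w)$. By (5),
$$\lambda_1(T_1(w))\ge\alpha\ \text{ for }w\ge a,\qquad\lambda_1(T_2(w))\ge\alpha\ \text{ for }w\le a,\tag{7}$$
with equality in both at $w=a$.

**A rational realization.** Work in $\mathbb R^{16d+4}$ with standard basis $e_1,e_2,\dots$. Represent the centres of $T_1$ by $v_1,v_2$ and those of $T_2$ by $v_3,v_4$, where
$$v_1=\frac{e_1+e_3}{\sqrt2},\quad v_2=\frac{e_2+e_4}{\sqrt2},\quad v_3=\frac{e_1-e_3}{\sqrt2},\quad v_4=\frac{e_4-e_2}{\sqrt2}.$$
Give each of the $4d$ leaves its own block of four further coordinates. If its edge weight is $\sqrt c$, use the four-square theorem to choose a rational vector $b$ in that block with $b^Tb=c/2$. Represent the leaf by $\hat b=b/\|b\|_2$. The matrices $v_iv_j^T$, $\hat b\hat b^T$ and $\sqrt c\,v_i\hat b^T=\sqrt2\,v_ib^T$ are all rational.

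Let $A(w)$ act as $T_1(w)\oplus T_2(w)$ on these orthonormal vectors. Their orthogonal complement has an orthogonal rational basis. Make its members eigenvectors of $A(w)$, with fixed distinct rational eigenvalues below the spectra of $T_1(a)$ and $T_2(a)$.

Writing $H_{ij}=e_ie_j^T+e_je_i^T$, we have
$$(v_1v_2^T+v_2v_1^T)-(v_3v_4^T+v_4v_3^T)=H_{12}+H_{34}.$$
So $A(w)=A_0+w(H_{12}+H_{34})$ with $A_0$ rational. Now let the two entries vary independently:
$$A(w_1,w_2)=A_0+w_1H_{12}+w_2H_{34}.$$
The matrix $H_{12}-H_{34}$ interchanges $\operatorname{span}(v_1,v_2)$ and $\operatorname{span}(v_3,v_4)$, and annihilates the leaves. Hence, for $w=(w_1+w_2)/2$, both $T_1(w)$ and $T_2(w)$ are compressions of $A(w_1,w_2)$. By (7), $\lambda_1(A(w_1,w_2))\ge\alpha$, with equality at $w_1=w_2=a$.

Every eigenvalue of $A(a,a)$ has multiplicity at most two. Letting $w_1,w_2$ range over a short enough rational interval around $a$ therefore gives depth at most two and $\underline\lambda_1=\alpha$. ∎

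### 4.2 One entry, and small orders

The number two in Theorem 4 cannot be lowered.

**Proposition 1.** *If at most one off-diagonal entry is uncertain, or if $n\le3$, then the conclusion of Theorem 1 holds for all endpoints.*

*Proof.* Let $\lambda=\overline\lambda_p=\lambda_p(A)$ with $A\in\mathbf A^S$. By monotonicity, we may assume that $a_{ii}=\overline a_{ii}$ for all $i$.

If $\lambda$ is simple, we argue as in [9]. For a unit eigenvector $x$, the derivative of $\lambda_p$ in an off-diagonal entry is $2x_ix_j$. So on the support of $x$, the matrix $A$ is the upper vertex submatrix given by the signs of $x$, and this submatrix has the eigenvalue $\lambda$.

Let $\lambda$ be multiple. If $a_{12}$ is the only off-diagonal entry that may be uncertain, choose an eigenvector with $x_1=0$. Deleting the first row and column gives the required submatrix.

It remains to consider $n=3$, where $A=\lambda I\pm vv^T$. If some $v_i=0$, then $\lambda=\overline a_{ii}$. If some off-diagonal entry is at an end of its interval, then the $2\times2$ principal submatrix containing it is an upper vertex submatrix with eigenvalue $\lambda$.

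Otherwise, take $\lambda'$ slightly larger than $\lambda$, and take $v'$ near $v$ with $\pm(v_i')^2=a_{ii}-\lambda'$. The matrix $\lambda'I\pm v'v'^T$ belongs to $\mathbf A^S$ and has $p$th eigenvalue $\lambda'$, a contradiction. ∎

## 5 Inner approximation with a false gap

Submatrix vertex enumeration [9, Algorithm 3] returns inner approximations $\boldsymbol\mu_i=[\underline\mu_i,\overline\mu_i]\subseteq\boldsymbol\lambda_i$. Each bound it records is an eigenvalue of a matrix $A\in\mathbf A^S$ of one of two kinds:

- (i) every entry of $A$ is an end or the midpoint of its interval;
- (ii) on some index set $J$, the matrix $A$ is a vertex submatrix, and $A$ has an eigenvector that vanishes outside $J$.

Section 4.3.2 of [9] asks whether $\overline\mu_i<\underline\mu_{i-1}$ implies that these two bounds are exact. It does not, even if all the computed intervals are disjoint. Our example has the four-cycle pattern familiar from matrix completion [1].

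**Theorem 5.** *Let $0<\delta\le1/4$, and let $\mathbf A^S$ consist of the matrices*
$$A(a,b)=\begin{pmatrix}0&a&1&1\\a&0&1&-1\\1&1&0&b\\1&-1&b&0\end{pmatrix},\qquad a,b\in[-\delta,3\delta].$$
*Then $\overline\lambda_2=\underline\lambda_1=\sqrt2$, and this number is not an eigenvalue of any vertex submatrix. Whatever outer approximation it is given, submatrix vertex enumeration returns four pairwise disjoint intervals, with $\underline\mu_1-\overline\mu_2\ge\delta$.*

*Proof.* The characteristic polynomial is
$$\lambda^4-(a^2+b^2+4)\lambda^2+a^2b^2+4.$$
So the spectrum is symmetric about zero and does not contain zero. At $a=b=0$, the polynomial equals $(\lambda^2-2)^2$.

Put $h(w)=\big(w+\sqrt{w^2+8}\big)/2$, a strictly increasing function with $h(0)=\sqrt2$. The four principal submatrices of order three have eigenvalues $h(w)$, $-w$ and $-h(-w)$, for $w=a,-a,b,-b$. Since $|w|<1$, the largest of these is $h(w)$. With $\tau=\max\{|a|,|b|\}$, interlacing gives
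$$\lambda_2(A(a,b))\le h(-\tau)\le\sqrt2\le h(\tau)\le\lambda_1(A(a,b)).\tag{8}$$
Hence $\overline\lambda_2=\underline\lambda_1=\sqrt2$.

The ends of $[-\delta,3\delta]$ are nonzero, so these formulas show that no vertex submatrix of order three or four has the eigenvalue $\sqrt2$. The smaller vertex submatrices have spectral radius at most one.

We next show that every matrix of kind (i) or (ii) has $\tau\ge\delta$. This is clear for kind (i), and for kind (ii) if $J$ contains $\{1,2\}$ or $\{3,4\}$. The set $J$ cannot be a singleton, because each column has a nonzero off-diagonal entry. In the remaining case $J=\{i,j\}$ with $i\le2<j$, the eigenvector is proportional to $(1,\pm1)$ on $J$. Row $3-i$ then forces $|a|=1$, which is impossible.

By (8), no recorded bound lies in $(h(-\delta),h(\delta))$, an interval of length $\delta$ containing $\sqrt2$. Since $\overline\mu_2\le\sqrt2\le\underline\mu_1$, we get $\underline\mu_1-\overline\mu_2\ge\delta$. The same argument at $-\sqrt2$ separates $\boldsymbol\mu_3$ from $\boldsymbol\mu_4$, and zero separates $\boldsymbol\mu_2$ from $\boldsymbol\mu_3$. ∎

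The reported gap is at least a quarter as wide as the input intervals, although all of it lies in $\Lambda$. By Proposition 1, four is the least order at which the conclusion of Theorem 1 can fail for an endpoint.

## 6 Conclusion and future directions

The restriction to boundary points in [9] is essential. For rational data with disjoint eigenvalue sets, the endpoints are totally real and have degree at most $n$. At depth two, every real algebraic number occurs as an endpoint, and at depth $2\le m\le n$ the worst-case degree is $2^{\Theta(mn)}$.

These bounds concern exact descriptions and do not limit numerical approximation. In particular, $\underline\lambda_1$ remains the value of a convex program. We have not optimized the constants in the exponent, and our use of Hilbert's theorem gives no bound on the bit size of the examples in Theorem 3. It would be interesting to know whether degree $2^{\Omega(mn)}$ can be reached at depth $m$ with data of polynomial bit size.
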